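# Maximum Throughput of Multiple Access Channels with Delayed Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study broadcasting on a slotted multiple access channel with $n\ge2$ stations, on which a message of station $i$ takes $d(i,j)$ rounds to reach station $j$. The delays are known and satisfy the triangle inequality. Packets are injected by a leaky-bucket adversary with burst parameter $b$. For instantaneous feedback, Chlebus, Kowalski and Rokicki showed that injection rate $1$ can be sustained with $\Theta(n^2+b)$ queued packets.

We show that rate $1$ can be sustained under all such delays, and that its cost is governed by the length $H$ of a *longest* Hamiltonian path through the stations. A deterministic collision-free algorithm keeps $O(H+n^2+b)$ packets queued, and $H+O(n\sqrt H+n^2)$ packets when $b\le n^2$. Every algorithm, even a randomized one, can be forced to keep $H+\binom{n-1}{2}$ packets queued when $b=1$. If all delays equal $d$, then $H=(n-1)d$.

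For equal delays we also show that this cost builds up in discrete steps as the rate approaches $1$. Fix a non-integer $\alpha>1$, and let $d\to\infty$ with $2\le n,b\le d^{o(1)}$. Then the optimal queue size of deterministic algorithms at rate $1-d^{-\alpha}$ is $(\min\{\lfloor\alpha\rfloor,n-1\}+o(1))\,d$. Finally, for equal delays and $n\ge3$, the optimal queue size against window adversaries of rate $1$ and window $w\ge2$ is $\Theta(nd+n^2+w)$.

## 1 Introduction

A multiple access channel lets several stations share one medium, on which a transmission succeeds only if no other is made in the same round. Adversarial queuing asks which injection rates a distributed algorithm can sustain with bounded queues when nothing is assumed about where packets appear. Chlebus, Kowalski and Rokicki [6] showed that even one packet per round can be sustained. They also showed that $\Theta(n^2+b)$ queued packets are then necessary and sufficient, for $n$ stations and burst parameter $b\ge1$.

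Under full load an algorithm can waste only boundedly many rounds. Eventually all coordination must travel in control bits attached to packets. Algorithm Move-Big-To-Front of [6] asks the stations one after another and stops as soon as it finds a long queue. Stopping at once matters: a station pays for each answer with a packet, and a station that receives no packets cannot pay forever. The algorithm therefore depends on feedback that is available in the very next round. This assumption fails on satellite links and in cable and passive optical networks, where many packets fit into one round trip.

We determine what maximum throughput costs when feedback is delayed. One might expect a cost of about one delay's worth of packets, since the stations can be asked in parallel. We show that any stable algorithm can be driven to a state in which it asks them one at a time, waits for each answer, and follows an order chosen by the adversary. The relevant quantity is therefore
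$$H=\max_{\pi}\ \sum_{j=1}^{n-1}d(\pi_j,\pi_{j+1}),$$
where $\pi$ ranges over the orderings of the stations. Here are three examples.

- If all delays equal $d$, then $H=(n-1)d$.
- If the stations communicate through a hub and station $j$ has round-trip time $D_j$, then $d(i,j)=D_j$ and $H=\sum_jD_j-\min_jD_j$.
- If the stations are evenly spaced along a line of length $D$, then $H=\Theta(nD)$, although a token can visit them all in time $D$.

**Related work.** Adversarial queuing originates with Borodin et al. [5] and Andrews et al. [3]. Deterministic broadcasting on multiple access channels was brought into this framework by Chlebus et al. [7], and rate $1$ was treated in [6]. Bieńkowski et al. [4] gave an algorithm whose total queue exceeds the centralized optimum by $O(n^2)$ for arbitrary injections. Anantharamu et al. studied packet latency at rates below $1$ [1], and rate $1$ with individual injection rates [2]. All these results on channels assume instantaneous feedback.

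Long delays have mostly been studied under stochastic traffic. Reservations on satellite channels go back to Roberts [10], and Kramer et al. [9] used interleaved polling in passive optical networks. Hajek et al. [8] studied packet delay in random access with a large propagation delay. We know of no earlier queue bounds for adversarial injections at rate $1$ with delayed feedback.

We use several ideas from [6]: the move-to-front list backed by retained packets, chains of injection scenarios that differ at one station, pivot stations, and the use of three stations to break symmetry for window adversaries. Reserving slots in a pipeline is also classical [9, 10]. The new ingredients are a way to run many searches concurrently without losing throughput, a hierarchy of polling tiers, and a lexicographic descent that forces sequential polling.

**Summary of the results.** Table 1 lists the bounds. *Uniform* means that all delays equal $d$.

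| Adversary | Delays | Optimal queue size |
|---|---|---|
| leaky-bucket, rate $1$, $b\ge1$ | general | $\Theta(H+n^2+b)$ |
| leaky-bucket, rate $1$, $1\le b\le n^2$ | general, $H/n^2\to\infty$ | $(1+o(1))\,H$ |
| window, rate $1$, $w\ge2$, $n\ge3$ | uniform | $\Theta(nd+n^2+w)$ |
| leaky-bucket, rate $1-d^{-\alpha}$, fixed non-integer $\alpha>1$, $2\le n,b\le d^{o(1)}$ | uniform, $d\to\infty$ | $(\min\{\lfloor\alpha\rfloor,n-1\}+o(1))\,d$ |

*Table 1. The first two rows follow from Theorems 1 and 2, the third from Theorems 1 and 3, and the last is Corollary 1(a).*

Our algorithms are deterministic and do not use collision detection. The algorithm for rate $1$ does not know $b$. The lower bounds allow collision detection and any number of control bits. Those for rate $1$ also hold for randomized algorithms, with the injections fixed in advance. The last row concerns deterministic algorithms only.

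For $d=1$, the first row is the queue bound of [6], and the third extends its quadratic lower bound to window adversaries. The last row says that each additional $d$ queued packets reduce the lost capacity by a factor of about $d$, until the loss vanishes at about $(n-1)d$ packets.

**Structure of the document.** Section 2 defines the model. Section 3 describes a scheme shared by our two algorithms. Section 4 treats rate $1$, and Section 5 treats rates close to $1$. Section 6 lists open problems.

## 2 Technical Preliminaries

There are $n\ge2$ stations, named $1,\dots,n$. We write $x_+=\max\{x,0\}$. Constants in asymptotic notation are absolute.

**Channel with delays.** Time consists of rounds $1,2,\dots$, numbered identically at all stations. In a round, each station either transmits a message or pauses, and then new packets may be injected. A message holds control bits and at most one packet. Packets are abstract tokens whose contents carry no information for the algorithm. A message is *heard* if it is the only one transmitted in its round. A round in which no packet is heard is *void*.

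A message of station $i$ heard in round $t$ reaches station $j\ne i$, together with $i$ and $t$, just in time for round $t+d(i,j)$. The delays are positive integers, and $d(i,k)\le d(i,j)+d(j,k)$ for distinct $i,j,k$. They need not be symmetric. Let $\Delta$ be the largest delay, so that $\Delta\le H$. A sender learns within $\Delta$ rounds whether it was heard. Uniform delay $1$ gives the channel of [6].

**Algorithms.** The stations know $n$ and the delays. The action of a station depends on its own injections and on the feedback it has received. Our algorithms use only the feedback described above.

In lower bounds we grant more. After each round, every station learns at once whether the round was silent, had a collision, or carried a message with or without a packet. The sender's name and the control bits still arrive with delay.

**Adversaries.** A *leaky-bucket adversary of type $(\rho,b)$* injects at most $\rho t+b$ packets in any $t$ consecutive rounds. A *window adversary of type $(1,w)$* injects at most $w$ packets in any $w$ consecutive rounds. Its injections are also of leaky-bucket type $(1,w-1)$.

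**The quality of broadcasting.** The queues are initially empty. A packet is *queued* from its injection until the round in which it is heard. The *queue size* of an algorithm against an adversary is the supremum of the total number of queued packets over all rounds and executions. The algorithm is *stable* if this number stays bounded in every execution. A single burst shows that the queue size is $\Omega(b)$, or $\Omega(w)$ for a window adversary.

We do not require that every packet is eventually heard. Against type $(1,1)$, this is incompatible with stability even without delays [6].

## 3 Pipelined Searches

Both algorithms repeatedly launch *searches*. A search owns $B$ future rounds, called its *slots*, and looks for packets to fill them. It takes a long time, so many searches run concurrently. This section explains how they share rounds and packets.

The parameters are integers $B>n$, $K\ge2$ and $T>0$ with
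$$T+B+2nK+\Delta\le KB.\tag{1}$$
*Frame* $g\ge1$ consists of the rounds in $((g-1)B,gB]$. Search $g$ starts at the end of frame $g$ and belongs to *lane* $g\bmod K$. Each lane has a state, which all stations know when a search of that lane starts.

**Sharing rounds.** Search $g$ has $n$ *probe slots*, determined by the state of its lane. They lie in $(gB,gB+T]$ and are congruent to $2g$ modulo $2K$. Since $T\le KB$, different searches have different probe slots.

Let $T_0=T+B+nK$. The rounds after $T_0$ that are not probe slots are *payload slots*. Cut them into consecutive groups of $B-n$, and give the $g$th group to search $g$. When a round begins, every station knows which slot of which search it is, if any.

**Lemma 1.** *The payload slots of search $g$ lie in $(gB+T,\ gB+T+B+2nK]$.*

**Proof:** The left bound is clear if $gB+T\le T_0$. Otherwise the interval $(T_0,gB+T]$ has $(g-1)B-nK$ rounds. As $T_0\le KB$, it contains the probe slots of all searches $h$ with $K\le h\le g$, and these number at least $n(g-K)$. It therefore contains at most $(g-1)(B-n)$ payload slots.

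For the right bound, let $t=gB+T_0+nK$. By (1) we have $t\le(g+K)B$, so at most $n(g+K)$ probe slots occur by round $t$. Hence $(T_0,t]$ contains at least $gB+nK-n(g+K)=g(B-n)$ payload slots. ∎

By (1) and Lemma 1, all feedback from the slots of search $g$ has arrived when search $g+K$ starts.

**Sharing packets.** A station keeps a *pool*, one *batch* for each search in progress, and one *reserve* for each lane. All are initially empty. At the end of frame $g$, station $i$ does the following.

1. It moves what remains of its batch for search $g-K$, if $g>K$, to its pool. Let $P_i(g)$ be the resulting size of the pool.
2. It forms the batch for search $g$ from the packets injected into it in frame $g$, together with $\lfloor P_i(g)/K\rfloor$ packets from the pool.

The initial size $o_i(g)$ of this batch is the station's *offer*, and $o(g)=\sum_io_i(g)$. Search $g$ transmits only packets from its own batches and from the reserves of its lane. It may also move packets from these batches to these reserves.

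Separate batches prevent one search from taking the packets that a slower search is about to find. The pool carries surplus from heavy frames to light ones.

Let $v(g)$ be the number of void slots of search $g$. For $\ell\ge n$ and $0\le\theta\le1$, we say that the searches have *losses $(\ell,\theta)$* if two conditions hold in every execution. First, the reserves of each lane never total more than $\ell$ packets. Second, every finite interval $J$ of search numbers satisfies
$$\sum_{g\in J}v(g)\ \le\ K\ell+\theta|J|+\sum_{g\in J}\bigl(B+\ell-o(g)\bigr)_+ .\tag{2}$$

**Lemma 2.** *If the searches have losses $(\ell,\theta)$ and $\rho\le1-\theta/B$, then the queue size against type $(\rho,b)$ is at most*
$$T+O\bigl(B+b+K\ell+K\min\{b,B\}\bigr).$$

**Proof:** Let $a(g)$ be the number of packets injected in frame $g$. Let $s(g)$ be the number taken from pools for search $g$, so that $o(g)=a(g)+s(g)$. Put $P(g)=\sum_iP_i(g)$ and $\mu=\min\{b,B\}$.

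Let $W(g)$ be the number of packets injected in the first $g$ frames minus the number heard in the slots of the first $g$ searches. Then $W(0)=0$ and
$$W(g)-W(g-1)=a(g)-B+v(g).$$

We first show that a large $W$ produces large offers. Let $g>K$. The packets counted by $W(g-K)$ were left in reserves or returned to pools by the first $g-K$ searches, and some have since entered later batches. Hence
$$W(g-K)\le K\ell+P(g)+\sum_{h=g-K+1}^{g-1}s(h).$$
We have $s(h)\le P(h)/K$ and $P(h+1)\ge(1-1/K)P(h)$. Since $(1-1/K)^{K-1}\ge1/3$, every $h$ in the sum has $P(h)\le3P(g)$. Thus $W(g-K)\le K\ell+4P(g)$. Also $s(g)\ge P(g)/K-n$. With $W_0=K\ell+4K(\ell+1+\mu+n)$, we obtain
$$W(g-K)\ge W_0\quad\Longrightarrow\quad s(g)\ge\ell+1+\mu.\tag{3}$$

Put $e(h)=a(h)-B+\theta$. The sum of $e(h)$ over any interval is at most $b$, because $\rho B\le B-\theta$. We claim that also
$$\sum_{h\in J}\max\{e(h),-\mu\}\le b\tag{4}$$
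for every interval $J$. If $\mu=B$, each maximum equals $e(h)$. If $\mu=b$, suppose that $z$ indices have $e(h)<-b$. They contribute $-zb$. The other indices form at most $z+1$ intervals, each contributing at most $b$. This proves (4).

Now fix $g$, and let $g_0\le g$ be the last index with $W(g_0)<W_0$. By (2),
$$W(g)-W(g_0)\le K\ell+\sum_{h=g_0+1}^{g}\max\{e(h),\ \ell+\theta-s(h)\}.$$
By (3), a term with $h>g_0+K$ is at most $\max\{e(h),-\mu\}$. Each of the at most $K$ other terms exceeds that expression by at most $\ell+1+\mu$. So (4) gives $W(g)=O(K\ell+K\mu+b)$.

Finally, consider a round $t$. Let $g$ be the largest positive integer with $gB+T+B+2nK\le t$, or $0$ if there is none. By Lemma 1, all slots of the first $g$ searches have occurred by round $t$. The number of packets queued after round $t$ is thus at most $W(g)$ plus the number injected in $(gB,t]$. The latter is at most $T+2B+2nK+b$. ∎

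## 4 Injection Rate One

We first give a stable algorithm for general delays. We then prove matching lower bounds.

**Stable algorithm.** Algorithm Relay-Big-To-Front uses the scheme of Section 3 with
$$B=\lceil n\sqrt H\,\rceil+8n,\qquad K=2+\lceil4H/B\rceil,\qquad T=H+2nK.$$
Condition (1) holds because $\Delta\le H$, $4nK\le KB/2$ and $2H+B\le KB/2$.

The state of a lane is a list $\pi_1,\dots,\pi_n$ of the stations, initially in the order of their names. The first probe slot $p_1$ of search $g$ is the first round after $gB$ with the required residue. Probe slot $p_{j+1}$ is the first round with that residue which is at least $p_j+d(\pi_j,\pi_{j+1})$. Hence $p_n\le gB+T$. By the triangle inequality, station $\pi_j$ knows by round $p_j$ what each earlier station on the list announced in its own probe slot.

The stations claim payload slots in list order until one of them *finishes* the search. Suppose that nobody has finished before round $p_j$. Let $m$ be the number of unclaimed payload slots, and let $x$ be the offer of $\pi_j$. This station acts as follows.

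1. If $x\ge m+2n$, it finishes the search and announces this in round $p_j$. It fills the slots $p_j,\dots,p_n$ and the $m$ unclaimed payload slots from its batch. It also tops up its reserve to $n$ packets from its batch.
2. If $2n<x<m+2n$, it transmits a packet from its batch in round $p_j$ and claims the next $x-2n$ payload slots. It fills them from its batch.
3. If $x\le2n$, it claims nothing. It transmits a packet from its reserve in round $p_j$, or pauses if the reserve is empty.

A station that finishes is moved to the front of the lane's list. If no station finishes, the search *fails* and the list is unchanged. There are no collisions, and a message carries $O(\log(n+H))$ control bits.

**Theorem 1.** *The queue size of Relay-Big-To-Front against the leaky-bucket adversary of type $(1,b)$ is at most*
$$H+O\bigl(n\sqrt H+n^2+b+\min\{H,\ b\sqrt H/n\}\bigr).$$
*This is $O(H+n^2+b)$ for all $b$, and $H+O(n\sqrt H+n^2)$ for $b\le n^2$.*

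**Proof:** We show that the searches have losses $(2n^2,0)$. The reserves of a lane total at most $n^2$ packets. Let $c_i$ be the size of the reserve of station $i$ in a given lane, and define
$$\Psi=\sum_{j=1}^n\bigl(n-j-c_{\pi_j}\bigr)_+,\qquad\text{so that }0\le\Psi\le n^2 .$$

Consider a search that some station finishes. Its only void slots are probe slots of stations that precede the finisher and pause. Every station preceding the finisher moves back one position and loses at most one reserve packet, so its term does not increase. If it pauses, then its reserve is empty and its position is less than $n$, so its term drops by $1$. The finisher's term becomes $0$, and the other terms are unchanged. Hence $v(g)$ plus the change in $\Psi$ is at most $0$.

Now consider a failed search. Station $i$ claims at least $o_i(g)-2n$ slots, so at most $B-n-o(g)+2n^2$ payload slots stay unclaimed. In addition, a station may leave its probe slot void or raise its term by $1$, but not both. Hence $v(g)$ plus the change in $\Psi$ is at most $B+2n^2-o(g)$.

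Summing over the searches of $J$ in each of the $K$ lanes gives (2). The theorem follows from Lemma 2, since $K\le3+4H/B\le3+4\sqrt H/n$. ∎

**Leaky-bucket adversaries.** Fix a deterministic algorithm and an integer $L\ge1$. A *position* is a finite prefix of an execution.

A *scenario* specifies injections for at least one and at most $L$ further rounds. It injects one packet in each round, except that in at most one round it injects two packets, into different stations. It is *plain* if it has no such round, and *full* if it has $L$ rounds. Let $E_i$ be the full plain scenario that injects only into station $i$. We count the rounds of a scenario from $1$.

When the adversary plays a scenario that is not plain, it appends one round without injections. In any sequence of scenarios played in this way, the number of injected packets minus the number of rounds is always $0$ or $1$. It is $0$ between scenarios. So the sequence has type $(1,1)$, and each scenario played increases the number of queued packets by exactly its number of void rounds.

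A position is *safe* if no scenario starting from it has a void round. Two full scenarios are *adjacent at $a$* if one is obtained from the other by adding a packet for station $a$. A packet can be moved between stations by first adding one and then deleting one. Hence any two full scenarios that use only a set $U$ of stations are joined by a chain of adjacent scenarios that use only $U$.

**Lemma 3.** *Consider two scenarios adjacent at $a$, started from a safe position. Suppose that $a$ does not transmit in the first $\sigma\ge0$ rounds of either. Then each station $i\ne a$ acts identically in both through round $\sigma+d(a,i)$. In particular, the same station transmits in both in each round up to $\sigma+\min_{i\ne a}d(a,i)$.*

**Proof:** We use induction on the round $t\le L$. The immediate feedback is the same in both scenarios, because a packet is heard in every round. Let $t\le\sigma+d(a,i)$. Station $i$ has received no message sent by $a$ during the scenario. From another station $i'$ it has received the messages sent up to round $t-d(i',i)$. This round is less than $t$, and it is at most $\sigma+d(a,i')$ by the triangle inequality. These messages agree by induction, so $i$ acts identically in round $t$.

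The last statement follows because exactly one station transmits in each round. ∎

Call a position *closed at $j$* if no station $\ge j$ transmits in any plain scenario that uses only stations $<j$. Let $S_j$ be the number of packets queued at the stations $\ge j$. From a safe position that is not closed at $j$, some plain scenario decreases $S_j$ and increases no queue of a station $\ge j$. The adversary will repeat such steps until it reaches a closed position. The next lemma shows that the algorithm then has to proceed sequentially.

**Lemma 4.** *Let $2\le k\le n$. Put $\tau_1=0$ and*
$$\tau_j=\tau_{j-1}+d(j-1,j)\quad(1<j<k),\qquad \tau_k=\tau_{k-1}+\min_{i\ge k}d(k-1,i).$$
*Let $L\ge\tau_k$, and consider a safe position that is closed at $2,\dots,k$. For each $j\le k$, in every full scenario that uses only stations $\ge j-1$, no station $\ge j$ transmits in the first $\tau_j$ rounds.*

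**Proof:** We use induction on $j$. There is nothing to prove for $j=1$. Let $j\ge2$, and consider only full scenarios that use stations $\ge j-1$. Suppose the claim fails. Let $t\le\tau_j$ be the earliest round in which some station $i\ge j$ transmits in one of these scenarios, say $X$.

No station $\ge j$ transmits before round $t$ in any of these scenarios. By Lemma 3 with $\sigma=t-1$, passing to a scenario adjacent at a station $\ge j$ preserves the transmitter of round $t$. If $X$ has a round with two packets, one of them goes to a station $\ge j$, and we delete it. We then move all packets of the stations $>j$ to station $j$. So we may assume that $X$ is plain and uses only $j-1$ and $j$.

If $j<k$, the position is closed at $j+1$, and hence $i=j$. Therefore, both for $j<k$ and for $j=k$,
$$t\le\tau_{j-1}+d(j-1,i).$$
By induction, station $j-1$ does not transmit in the first $\tau_{j-1}$ rounds of the scenarios under consideration. By Lemma 3, adding a packet for $j-1$ does not change the action of $i$ in round $t$.

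We may thus move the packets of station $j$ to station $j-1$, one at a time, while $i$ keeps transmitting in round $t$. At the end, $i$ transmits in $E_{j-1}$. This is impossible, because the position is closed at $j$. ∎

The following is a version of the pivot argument of [6].

**Lemma 5.** *Consider a safe position with fewer than $L$ queued packets, and a nonempty set $U$ of stations. There is a station $u\in U$, called a pivot, such that every station of $U$ transmits in $E_u$.*

**Proof:** Station $i$ transmits in $E_i$, since the others hold fewer than $L$ packets. Let $t_i$ be the first round in which it does so. Choose $u\in U$ with the largest $t_u$, and let $i\in U\setminus\{u\}$.

Let $t$ be the earliest round in which $i$ or $u$ transmits in a full scenario that uses only these two stations. By Lemma 3, the transmitter of round $t$ is the same in all such scenarios. If it were $u$, we would have $t_u=t<t_i$. So it is $i$, and $i$ transmits in $E_u$. ∎

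**Theorem 2.** *For every algorithm, deterministic or randomized, there is an injection sequence of leaky-bucket type $(1,1)$ under which, with probability $1$, at least $H+\binom{n-1}{2}$ packets are queued after every sufficiently late round.*

**Proof:** Rename the stations so that $H=\sum_{j<n}d(j,j+1)$. Put $L=H+\binom{n-1}{2}$ and $N=L^{n-1}+n$. Consider first a deterministic algorithm.

We claim that from any position with fewer than $L$ queued packets, some sequence of at most $N$ scenarios contains a void round. Suppose not. Then all positions reached below are safe and have the same number of queued packets.

While the position is not closed at some $j\in\{2,\dots,n\}$, play a plain scenario that witnesses this. The vector $(S_n,\dots,S_2)$ decreases lexicographically. After fewer than $L^{n-1}$ steps, the position is closed at $2,\dots,n$. Now inject into station $n$ for $H$ rounds. By Lemma 4 with $k=n$, this station does not transmit. We reach a position $Z$ in which it holds at least $H$ packets.

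Continue from $Z$ with $U=\{1,\dots,n-1\}$. Repeatedly choose a pivot $u\in U$ by Lemma 5, play $E_u$, and remove $u$ from $U$. The $m$th station removed has transmitted in each of the preceding $m-1$ scenarios without receiving a packet. So it held at least $m-1$ packets at $Z$. The total at $Z$ is then at least $H+\binom{n-1}{2}=L$. This contradiction proves the claim.

Now let the adversary play scenarios chosen independently and uniformly from the finite set of all scenarios. Whenever fewer than $L$ packets are queued between scenarios, the next $N$ scenarios contain a void round with probability at least some $p>0$ that depends only on $n$ and $L$. Almost surely, therefore, at least $L$ void rounds occur. From then on at least $L$ packets are queued.

A randomized algorithm becomes deterministic when its random bits are fixed. By Fubini's theorem, almost every injection sequence generated in this way has the required property. ∎

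**Window adversaries.** The scenarios above need not respect a window constraint. For uniform delays, a third station can play the role of the extra packet.

**Theorem 3.** *Let the delays be uniform, $n\ge3$ and $w\ge2$. For every algorithm, deterministic or randomized, there is an injection sequence of window type $(1,w)$ under which, with probability $1$, at least $M=\max\{(n-2)d,\ (n-2)^2/4\}$ packets are queued after every sufficiently late round.*

**Proof:** Let $L\ge M$ be a multiple of $w$. In this proof, a scenario is given by nonnegative integers $x_1,\dots,x_n$ with sum $w$. It lasts $L$ rounds and injects $x_i$ packets into station $i$ in each of the rounds $1,w+1,2w+1,\dots$. Any sequence of scenarios has window type $(1,w)$. The number of queued packets is always at least the number of void rounds so far, with equality between scenarios.

As in Theorem 2, it suffices to consider a deterministic algorithm and a position with $q<M$ queued packets, and to force a void round within a number of scenarios bounded in terms of $n$ and $M$. So assume that all positions reached below are safe. We derive $q\ge M$, using the following observation.

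$(*)$ *Let $|U|\ge3$. Suppose that no station of $U$ transmits in the first $\sigma$ rounds of any scenario that uses only $U$. Then in each round $t\le\min\{\sigma+d,L\}$, the transmitter is the same in all these scenarios.*

By induction on rounds, the messages of the first $\sigma$ rounds are the same in all these scenarios. So the action of a station outside $U$ in round $t$ is fixed. Whether $i\in U$ transmits in round $t$ is a function $f_i(x_i)\in\{0,1\}$.

Take distinct $i,j,k\in U$ and $0\le x<w$. Compare the scenarios in which $(x_i,x_j,x_k)$ equals $(x+1,0,w-x-1)$ and $(x,1,w-x-1)$. Each has exactly one transmitter, so
$$f_i(x+1)-f_i(x)=f_j(1)-f_j(0).$$
Thus $f_i$ is affine on $\{0,\dots,w\}$. Its values lie in $\{0,1\}$ and $w\ge2$, so it is constant. This proves $(*)$.

By the descent used in Theorem 2, reach a position at which, for each $j<n$, no station $>j$ transmits when all packets go to $j$. Apply $(*)$ successively for $j=1,\dots,n-2$, with $U=\{j,\dots,n\}$ and $\sigma=(j-1)d$. Each application shows that no station $>j$ transmits in the first $jd$ rounds of a scenario using only $U$, which is the hypothesis needed for the next one. In particular, when all packets go to station $n$, the other stations fill the first $(n-2)d$ rounds. Hence $q\ge(n-2)d$.

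Next take any set $V$ of at least three stations, and start with $U=V$. While $|U|\ge3$, consider the earliest round in which a station of $U$ transmits in a scenario using only $U$. Such a round exists because $q<L$. By $(*)$, the same station transmits in that round in all these scenarios. Remove it from $U$. When two stations remain, play a scenario that uses only them. Every other station of $V$ transmits and receives nothing.

Do this first with $V$ equal to all stations, and repeat after deleting the two remaining stations from $V$. The transmissions so obtained all use packets that were present at the start. Therefore $q\ge\sum_{m\ge1}(n-2m)_+\ge(n-2)^2/4$. ∎

## 5 Injection Rates Close to One

In this section the delays are uniform and the rate is $1-\varepsilon$. A little spare capacity allows an algorithm to ask several stations at once. We show how much spare capacity is needed for $r$ consecutive delays to suffice.

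**Algorithm with tiers.** Algorithm Tiered-Search has two parameters: an integer $1\le r\le n$, and a real number $0<\eta\le1$ with $\eta^2d\ge30n^3$. It uses the scheme of Section 3. Let $B$ be the largest multiple of $2n$ not exceeding $\eta d$, and put
$$K=\lceil6rd/B\rceil,\qquad T=r(d+B)+B,\qquad R=\lceil\eta^2d/n^2\rceil .$$
Then $B\ge\eta d/2$, $K\le13r/\eta$, $2nK\le B$ and $R\ge2n$. The left side of (1) is at most $(r+1)d+(r+3)B\le6rd$, so (1) holds.

The state of a lane consists of the sizes of its reserves, each between $0$ and $rR$. When a search starts, a station is in *tier* $j\le r$ if the size of its reserve lies in $((r-j)R,(r-j+1)R]$. It is in tier $r+1$ if its reserve is empty.

For $1\le j\le r+1$, *stage* $j$ of search $g$ consists of the $B$ rounds after round $gB+(j-1)(d+B)$. Each station of tier $j$ is assigned one probe slot in stage $j$, in the order of names. This is possible since $2nK\le B$. The outcome of a stage is known to all stations before the next stage begins.

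The *bid* of station $i$ is the largest multiple of $2n$ not exceeding $\min\{B,(o_i(g)-rR)_+\}$. The search *executes* the stages $1,2,\dots,r$ in order, and stops as soon as the announced bids total at least $B$. It *fails* if they total less than $B$ after stage $r$. Bids are announced in two ways.

1. When stage $j\le r$ is executed, each station of tier $j$ transmits a reserve packet in its probe slot, with its bid attached.
2. A station of tier $r+1$ with a positive bid *signals* it in stage $1$. The $B/2$ odd rounds of this stage correspond to the pairs of a station and a value in $\{2n,4n,\dots,B\}$. The station transmits a message without a packet in the round that corresponds to its name and bid.

A station that announces a positive bid *refills* its reserve to $rR$ packets from its batch. At least as many packets as it bid remain in the batch. When the search stops or fails, the slots not used for probing are divided among the bidders by a fixed rule. As many slots as possible are assigned, with no station getting more than its bid. The owners transmit packets from their batches in these slots.

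Signals can be read without collision detection. An odd round is never a probe slot, and by Lemma 1 all stations know beforehand whether it has an owner. If it has one, a signal was sent exactly when nothing is heard; the owner's packet then stays in its batch. If it has none, a signal was sent exactly when a message is heard. Thus all announced bids, and hence all sizes of reserves, become known to every station.

A signal may waste a round. It is sent only by a station that has sunk through all $r$ tiers, and each tier makes this rarer by a factor of about $R/n$.

**Theorem 4.** *Let the delays be uniform, $1\le r\le n$, $0<\eta\le1$ and $\eta^2d\ge30n^3+b$. If*
$$\varepsilon\ge\Bigl(\frac{n^3}{\eta^2d}\Bigr)^{r+1},$$
*then the queue size of Tiered-Search against type $(1-\varepsilon,b)$ is at most $(1+O(\eta))\,rd$.*

**Proof:** We show that the searches have losses $(\ell,\theta)$, where $\ell=n(rR+3n)$ and $\theta=(n/R)^r$. The reserves of a lane total at most $nrR\le\ell$.

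Consider $G$ consecutive searches of one lane, of which $F$ fail. Let $Y_j$ be the number of them that execute stage $j$. Let $X_j$ be the number of refills in them by stations of tiers $\ge j$. Then $Y_1=G$, and the number of signals is $X_{r+1}$.

A search that executes stage $j\ge2$ and does not fail receives a positive bid in its last executed stage. Hence
$$Y_j\le X_j+F\qquad(2\le j\le r).$$
Between two refills of one station from tiers $>j$, its reserve falls from $rR$ to at most $(r-j)R$, one packet per probe. So the station is probed in tier $j$ in at least $R$ searches. Hence
$$X_{j+1}\le n+(n/R)\,Y_j\qquad(1\le j\le r).$$
Since $n/R\le1/2$, these inequalities give $X_{r+1}\le2n+\theta G+F$.

Now let $J$ be an interval of search numbers. A slot of a search in $J$ is void only if it is hit by a signal or left without an owner. By Lemma 1, a signal that hits it belongs to a search in $J$ or to one of the next $K$ searches. The latter send at most $nK$ signals. Summing over lanes, the number of slots hit is at most $3nK+\theta|J|$ plus the number of failed searches in $J$.

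Only a failed search leaves slots without owners. In a failed search $g$, all positive bids are announced and each is less than $B$. So the bid of station $i$ is at least $o_i(g)-rR-2n$. The number of slots without owners, plus one, is then at most
$$B-o(g)+n(rR+2n)+1\le B+\ell-o(g).$$
Since $3n\le\ell$, inequality (2) follows.

Finally, $\theta/B\le(n^3/(\eta^2d))^r\cdot2/(\eta d)\le\varepsilon$, so Lemma 2 applies. We have $T=rd+O(\eta rd)$, $K=O(r/\eta)$ and $\ell+b=O(\eta^2d)$. The bound follows. ∎

**Lower bound.** We now measure how long the descent of Section 4 takes. To obtain the right exponent, we make its most significant coordinate fall in large steps.

**Theorem 5.** *Let the delays be uniform, let $1\le k\le n-1$ be an integer, and let $0<\delta\le1$. If*
$$0\le\varepsilon\le\frac{\delta}{5k\,(kd)^k},$$
*then every deterministic algorithm has queue size greater than $(k-\delta)d$ against type $(1-\varepsilon,2)$.*

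**Proof:** Use the leaky-bucket scenarios of Section 4 with $L=kd$. Consider a position with at most $(k-\delta)d$ queued packets, of which $q$ are at station $k+1$. Assign to it the vector
$$\bigl(\lfloor q/(\delta d)\rfloor,\ S_k,\ S_{k-1},\ \dots,\ S_2\bigr).$$
This vector takes at most $N=(k/\delta)(kd)^{k-1}$ values. We claim that if the position is safe, then some plain scenario decreases the vector lexicographically.

This is clear if the position is not closed at some $j\in\{2,\dots,k\}$. Otherwise consider the full scenarios that use only the stations $k$ and $k+1$. Neither station transmits in their first $(k-1)d$ rounds. This follows from Lemma 4 for $k\ge2$ and is trivial for $k=1$. By Lemma 3, all these scenarios have the same transmitter in each of their $kd$ rounds.

In $E_{k+1}$, station $k+1$ receives $kd$ packets, while the total number of queued packets remains at most $(k-\delta)d$. So it transmits at least $\delta d$ packets. It transmits just as many in $E_k$, where it receives none. Hence $E_k$ decreases the first coordinate, which proves the claim.

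It follows that the adversary can force a void round within $N$ scenarios, of which only the last may fail to be plain. This takes at most $Nkd+1$ rounds and increases the number of queued packets.

The adversary works in cycles. In each cycle it forces a void round twice, and then injects nothing for one additional round. Every cycle increases the number of queued packets by at least one, so this number eventually exceeds $(k-\delta)d$. At that point the adversary stops injecting.

It remains to check the type. A cycle has at most $2Nkd+3\le5Nkd$ rounds, and $5Nkd\,\varepsilon\le1$. So any $t$ consecutive rounds of the cycles include at least $\varepsilon t-1$ of the additional rounds. The injections in the other rounds have type $(1,1)$. At most $(1-\varepsilon)t+2$ packets are therefore injected in these $t$ rounds. ∎

**Corollary 1.** *For uniform delay $d$, let $Q$ be the least queue size of a deterministic algorithm against type $(1-d^{-\alpha},b)$, where $b\ge2$.*

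*(a) If $\alpha>1$ is a fixed non-integer, $d\to\infty$ and $n,b\le d^{o(1)}$, then $Q=(\min\{\lfloor\alpha\rfloor,n-1\}+o(1))\,d$.*

*(b) If $d\ge8n^6$ and $b\le d/2$, then $Q=\Theta(d\min\{\alpha,n\})$ for all real $\alpha\ge2$.*

**Proof:** (a) For the lower bound, apply Theorem 5 with $k=\min\{\lfloor\alpha\rfloor,n-1\}<\alpha$ and $\delta=1/\log d$. If $n-1\le\lfloor\alpha\rfloor$, Theorem 1 gives the upper bound $(n-1)d+o(d)$. Otherwise apply Theorem 4 with $r=\lfloor\alpha\rfloor$ and $\eta=1/\log d$. Its conditions hold for large $d$ because $r+1>\alpha$.

(b) Apply Theorem 5 with $k=\min\{\lfloor\alpha/2\rfloor,n-1\}$ and $\delta=1/2$. This is allowed because $10k(kd)^k\le(10kd)^k\le d^{2k}\le d^\alpha$. If $2\alpha\ge n$, Theorem 1 gives the upper bound $O(nd)$. Otherwise apply Theorem 4 with $r=\lceil2\alpha\rceil$ and $\eta=1$, using $30n^3\le d/2$ and $n^3/d\le d^{-1/2}$. ∎

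## 6 Conclusion

Throughput $1$ does not require instantaneous feedback. When the delays are large and the bursts are small, its cost in queued packets is, to first order, the length of a longest Hamiltonian path through the stations. For uniform delays the cost is incurred one delay at a time as the rate approaches $1$. In the range of Corollary 1(b), a cost of order $nd$ arises only when the spare capacity is $d^{-\Omega(n)}$.

Several questions remain open. Theorems 1 and 2 leave a gap of order $n\sqrt H+n^2$ in the second-order term. We determined the steps only for uniform delays, deterministic algorithms and non-integer exponents $\alpha>1$. We do not know the leading constant for window adversaries. It would also be interesting to treat delays that change during an execution.

## References

1. L. Anantharamu, B. S. Chlebus, D. R. Kowalski, and M. A. Rokicki. Packet latency of deterministic broadcasting in adversarial multiple access channels. *Journal of Computer and System Sciences* 99, 2019. arXiv:1701.00186.
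2. L. Anantharamu, B. S. Chlebus, and M. A. Rokicki. Adversarial multiple access channels with individual injection rates. *Theory of Computing Systems* 61, 2017. arXiv:1309.6610.
3. M. Andrews, B. Awerbuch, A. Fernández, T. Leighton, Z. Liu, and J. Kleinberg. Universal-stability results and performance bounds for greedy contention-resolution protocols. *Journal of the ACM* 48(1), 2001.
4. M. Bieńkowski, T. Jurdziński, M. Korzeniowski, and D. R. Kowalski. Distributed online and stochastic queueing on a multiple access channel. *ACM Transactions on Algorithms* 14(2), 2018.
5. A. Borodin, J. Kleinberg, P. Raghavan, M. Sudan, and D. P. Williamson. Adversarial queuing theory. *Journal of the ACM* 48(1), 2001.
6. B. S. Chlebus, D. R. Kowalski, and M. A. Rokicki. Maximum throughput of multiple access channels in adversarial environments. *Distributed Computing* 22(2):93–116, 2009. arXiv:1801.00194.
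7. B. S. Chlebus, D. R. Kowalski, and M. A. Rokicki. Adversarial queuing on the multiple access channel. *ACM Transactions on Algorithms* 8(1), 2012.
8. B. Hajek, N. B. Likhanov, and B. S. Tsybakov. On the delay in a multiple-access system with large propagation delay. *IEEE Transactions on Information Theory* 40(4), 1994.
9. G. Kramer, B. Mukherjee, and G. Pesavento. IPACT: a dynamic protocol for an Ethernet PON (EPON). *IEEE Communications Magazine* 40(2), 2002.
10. L. G. Roberts. Dynamic allocation of satellite capacity through packet reservation. In *Proceedings of the AFIPS National Computer Conference*, 1973.
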